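# Minimum-Volume Confidence Set Intersection Is #P-Hard with Three Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact A/B test for categorical data asks whether the minimum-volume confidence sets (MVCs) of two multinomial outcomes share a point. Lin et al. [1] gave a certified procedure for this question. With three categories and $n$ samples it spends order $n^2$ operations per cell, although the counts occupy only $O(\log n)$ bits. This paper shows that no procedure runs in time polynomial in $\log n$ unless $\mathrm{P}^{\#\mathrm P}=\mathrm{BPP}$. The three-category problem is #P-hard under randomized reductions, even with equal sample sizes, a significance level in any prescribed interval, and a decision margin of $n^{-1/2-\varepsilon}$. The randomized exponential time hypothesis also rules out time $2^{o(\sqrt{\log n})}$. The same bounds hold for approximating one exact $p$-value. With two categories, time polynomial in $\log n$ suffices at these margins.

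## I. Introduction

A confidence set records which parameters remain plausible after an experiment, and two populations can be declared different when their sets are disjoint. For categorical data the smallest valid sets are known. They come from inverting the exact likelihood-ordered $p$-value [2], [3], and they minimize average volume [4]. Their shape is irregular [5], so deciding whether two of them meet is a nontrivial computation.

Lin et al. [1] certify this decision, up to a margin, by bounding the $p$-values on the cells of an adaptive partition. For three categories, each cell requires a sum over order $n^2$ outcomes. One might hope to avoid enumeration altogether, since the more likely outcomes are the lattice points of a convex planar region. The cost of one three-category $p$-value at a fixed level has already been reduced to $O(n)$ by Resin [6] and to $O(\sqrt n)$ by Abraham [7]. Abraham also proves a lower bound from the $k$-SUM hypothesis. It concerns an even number of categories and general separable statistics, so it does not cover the likelihood ordering with three categories.

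This paper shows that such improvements cannot reach polylogarithmic time under standard assumptions. Deciding intersection for three categories, at levels between $0.049$ and $0.051$ for example, is as hard as counting the satisfying assignments of a Boolean formula (Theorem 1). The arithmetic encoding adapts the quadratic congruences of Manders and Adleman [8]. The closest geometric results show that minimizing the number of lattice points in a translated polygon [9], or in a translated polytope of fixed dimension [10], is NP-hard. Those reductions design the convex body. Here the multinomial law dictates the body, and only five integers can be chosen.

The construction makes the set of likely outcomes a long, thin oval and places the two observations next to its extreme rows. Moving the parameter then opens a new row at a square-root rate, which fixes the optimal parameter to far less than one lattice spacing. A short arc of the boundary follows a parabola modulo one and encodes the congruence. A random choice keeps the rest of the boundary away from lattice points. Two nearby instances then differ by the number of solutions, up to a bounded error.

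## II. Notation and Basic Definitions

An outcome is a count vector $r\in\mathbb N^k$ with sum $n$, and $\mathbb P_p(r)$ is its multinomial probability under $p\in\Delta_k$. We write $\mathrm{Poi}_\Lambda$ for the Poisson mass function and $x_+=\max(x,0)$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

**Definition 1 ($p$-value and MVC).** For an outcome $A$,
$$\rho_A(p)=\sum_{r:\ \mathbb P_p(r)\le \mathbb P_p(A)}\mathbb P_p(r),\qquad \mathcal C^\star_\alpha(A)=\{p\in\Delta_k:\rho_A(p)\ge\alpha\}.$$

For two outcomes $A,B$, define the *head* $H(p)=\{r:\mathbb P_p(r)>\min(\mathbb P_p(A),\mathbb P_p(B))\}$ and the value
$$M^\star=\sup_p\min\{\rho_A(p),\rho_B(p)\}=1-\inf_p\mathbb P_p(H(p)).$$

## III. The Robust Intersection Problem

We use the margin formulation of [1].

**Definition 2 (Robust intersection).** The input consists of outcomes $A,B$ with the same sum $n$, a rational level $\alpha$, and a rational margin $\tau>0$, all in binary. A solver must return INTERSECT if some $p$ has $\min\{\rho_A(p),\rho_B(p)\}\ge\alpha+\tau$. It must return DISJOINT if $M^\star\le\alpha-\tau$. Otherwise any answer, including UNCERTAIN, is allowed.

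The answer DISJOINT implies $M^\star\le\alpha+\tau$, and any other answer implies $M^\star>\alpha-\tau$. Bisection on $\alpha$ therefore finds $M^\star$ within $2\tau$ using $O(\log(1/\tau))$ calls.

We reduce from #PARTITION: given nonnegative integers $w_1,\dots,w_\ell$, count the sign choices with $\sum\pm w_i=0$. The textbook reduction through subset sum [11] turns a 3-CNF formula with $m$ variables and clauses in total into $O(m)$ integers of $O(m)$ bits. There are two sign choices per satisfying assignment, so #PARTITION is #P-hard [12].

## IV. Lower Bound for $k=3$

Fix rationals $0<\alpha_0<\alpha_1<1$ and $\varepsilon>0$. Choose a rational $\kappa>0$ such that $E_0=1/(2\kappa)$ satisfies $\exp(-E_0)\in(\alpha_0,\alpha_1)$, and an integer $D\ge\max(100,1/\varepsilon)$. The positive constants $c,C$ and all implied constants depend only on $\kappa$ and $D$. We assume that $\ell$ is large, since small instances can be enumerated.

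### A. A quadratic congruence with a gap

The first lemma is the Chinese remainder construction of [8], arranged to preserve the count and leave a gap.

**Lemma 1.** Let $K$ be the answer to a #PARTITION instance with $w=\sum w_i>0$. In polynomial time one can compute integers $0\le R<Q$ and a rational $Y\in[\sqrt Q,Q]$ such that $2^\ell\le Q$, $\log Q=O(\ell\log(\ell w))$, and the following holds. The congruence $y^2\equiv R\pmod Q$ has exactly $K$ integer solutions with $|y|\le Y$, and none with $Y<|y|<7Y$.

*Proof.* Let $q_i$ be the least power of the $i$th odd prime exceeding $32\ell w$. Choose an integer $d_i$, coprime to $q_i$, within $1$ of $q_iw_i/(4w)$. Put
$$Q=\prod q_i,\qquad y_i=d_iQ/q_i,\qquad R\equiv\Big(\sum y_i\Big)^2,\qquad Y=\frac{Q}{32w}.$$
Modulo $q_i$, the square roots of $R$ are $\pm y_i$. Hence the roots modulo $Q$ are the $2^\ell$ distinct classes $\sum\pm y_i$.

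Each such sum is within $Y$ of $8Y\sum\pm w_i$. Its absolute value is therefore at most $Y$ if $\sum\pm w_i=0$, and lies in $[7Y,Q/4+Y]$ otherwise. Every other representative has absolute value at least $3Q/4-Y>7Y$. ∎

### B. The row profile

Let $h$ be a large integer such that $\lambda=\kappa h^2$ is an integer. *Row $y$* consists of the outcomes with third count $\lambda-y$. Let $E(y)$ be $-\log(\lambda-y)!$ plus the affine function of $y$ that makes $E(\pm h)=0$. This function is concave. Put $v=y/h$, and $g(y)=\sqrt{E(y)/E(0)}$ for $|y|\le h$.

**Lemma 2.**

(a) We have $E(0)=E_0+O(1/h)$ and
$$g(y)^2=(1-v^2)\big(1+O(|v|/h)\big),\qquad \frac{E(h-1)}{E(1-h)}-1\asymp\frac1h.$$

(b) There are integer constants $W_0\ge1$ and $C_1\ge2$ with the following property. If $Q\mid h$, $I\ge2$ and $I^{C_1}\le h$, then $W=W_0h^{2D}-2h^2/Q$ satisfies, for all integers $|y|\le I$,
$$Wg(y)\equiv\frac{y^2}{Q}-\frac{y}{3\kappa Q}+O(I^{C_1}h^{-2})\pmod 1 .$$

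The point of (b) is that $g(y)$ has an expansion in $h^{-2}$ with rational coefficients. Appendix A gives the proof. From now on,
$$I=Q^3,\qquad T=QI^{C_1},\qquad h=T^{100}\times(\text{denominator of }\kappa),\qquad s_0=\frac1{3\kappa Q}.$$

### C. Local coordinates and outcome probabilities

An *endpoint* is a pair $(y,\pm)$ with $y$ an integer and $|y|<h$. The sign $+$ denotes the right end of the row. Define
$$f_1=v-\frac{2(E(y)-E(0))}{3h},\qquad f_2=\pm g(y)-1,\qquad f_3=\pm\frac{1-v}{g(y)}-1+f_1 .$$
For a real quadruple $(\theta,S,t,z)$, the intended position of the endpoint is
$$X(y,\pm)=s_0y+\frac{1-2s_0}{3}\big(E(y)-E(0)\big)\pm Wg(y)+\theta+Sf_1+tf_2+zf_3. \tag{1}$$
Call the quadruple *admissible* if $|\theta|,|S|\le2$, $|t|\le3T$, $1/2\le z\le2$, and
$$X(h-1,+)=x_A,\qquad X(1-h,-)=x_B \tag{2}$$
for some integers $x_A,x_B$.

An admissible quadruple defines an instance as follows. Put
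$$s=s_0+\frac{S+z}{h},\qquad \sigma=\frac{W+t}{\sqrt{E(0)}},\qquad \xi=\theta-t-z-\frac{1-2s}{3}E(0).$$
Then $0<s<1/2$ and $\sigma\asymp h^{2D}$. Choose integers $N$ and $x_0$ within $1$ of $\sigma^2/(2s(1-s))$ and $Ns$, respectively. Set $n=N+\lambda$ and
$$r(x,y)=(x_0+x,\ N-x_0-x+y,\ \lambda-y),\qquad A=r(x_A,h-1),\qquad B=r(x_B,1-h).$$
Note that $n\ge\sigma^2$ and $\log n=O(\log h)=O(\log Q)$.

Call $r(x,y)$ *central* if $|y|\le\lambda$ and
$$x=\xi+sy+\sigma u+(1-2s)u^2/3$$
for some $|u|\le h$. This $u=u(x,y)$ is unique. Describe a parameter $p$ by $\Lambda=np_3$ and the number $\mu$ defined by
$$N\frac{p_1}{p_1+p_2}=x_0+\xi+\frac{1-2s}{2}+\sigma\mu .$$

**Lemma 3.** If $\lambda/2\le\Lambda\le2\lambda$ and $|\mu|\le h$, then every central outcome satisfies
$$\left|\log\mathbb P_p(r)-\log\frac{\mathrm{Poi}_\Lambda(\lambda-y)}{\sqrt\pi\,\sigma}+(u-\mu)^2\right|\le\zeta:=h^5\big(\sigma^{-2}+|\mu|\sigma^{-1}\big).$$

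This follows from Stirling's formula; see Appendix B.

The reference profile and three of its values are
$$e_*(y)=E(y)+\frac{2zE(0)}{W}(1-v),\qquad \Omega=e_*(-h),\qquad a=\sqrt{e_*(h-1)},\qquad b=\sqrt{e_*(1-h)}.$$
Here $e_*(h)=0$ and $\Omega\asymp1/\sigma$. Lemma 2(a) gives $a,b\asymp h^{-1/2}$ and $a/b-1\asymp1/h$. By concavity, $e_*(y)\le-c/h$ for $|y|>h$.

For $|y|<h$, expanding the square root gives
$$\sigma\sqrt{e_*(y)}=(W+t)g(y)+z(1-v)/g(y)+O(h^2/\sigma).$$
Thus the interval $\{x:u^2<e_*(y)\}$ has ends $X(y,\pm)+O(h^2/\sigma)$. In particular,
$$u(A)=a+O(h^2\sigma^{-2}),\qquad u(B)=-b+O(h^2\sigma^{-2}). \tag{3}$$

### D. Locating the optimal parameter

A *profile* is a function $e=E+\text{affine}$. Define $\varphi(x)=\operatorname{erf}\sqrt{x_+}$, $\psi(x)=\exp(x)\varphi(x)$, and
$$Z(e)=\sum_{y\le\lambda}\exp e(y),\qquad \Phi(e)=\frac1{Z(e)}\sum_{y\le\lambda}\psi(e(y)).$$
The quantity $\Phi$ is the head mass with each row treated as a continuum. We record three facts.

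First, $\exp(e(y))/Z(e)=\mathrm{Poi}_{\Lambda(e)}(\lambda-y)$, where $\Lambda(e)=\lambda\exp(e(0)-e(1))$. Under this law, $\max e-e(y)$ converges in distribution to $\chi_1^2/2$ as $\Lambda(e)\to\infty$. Since $\varphi$ is the distribution function of $\chi^2_1/2$, uniformly over $\Lambda(e)\ge\lambda/2$ we have
$$\Phi(e)=1-\exp(-(\max e)_+)+o(1). \tag{4}$$

Second, write an affine function as $\delta(y)=\delta_0+\delta_1v$. Put $\delta^\pm=\delta(\pm h)$ and $\|\delta\|=|\delta_0|+|\delta_1|=\max|\delta^\pm|$. Since $\Lambda(e_*)=\lambda+O(1)$, the Poisson moment generating function gives, for $\|\delta\|\le1$,
$$Z(e_*+\delta)=Z(e_*)\exp\big(\delta_0+O(\|\delta\|/h+\|\delta\|^2)\big). \tag{5}$$

Third, suppose $e(y)>0$ and $|\mu|+\sqrt{e(y)}\le h$. Comparing a unimodal sum with its integral, and using $dx/du=\sigma+O(|u|)$, gives
$$\sum_{x:\,(u-\mu)^2<e(y)}\exp(-(u-\mu)^2)=\sqrt\pi\,\sigma\varphi(e(y))+O(1+\mu^2+e(y)). \tag{6}$$

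The next lemma says that $\Phi$ has a very sharp minimum at $e_*$ among the profiles that reach both $A$ and $B$.

**Lemma 4.** Suppose that $\Lambda(e_*+\delta)\ge\lambda/2$ and that, for some real $\mu$,
$$\delta(h-1)\ge\mu^2-2a\mu-h^{-9}\|\delta\|,\qquad \delta(1-h)\ge\mu^2+2b\mu-h^{-9}\|\delta\|. \tag{7}$$
Then $G:=\sqrt{(\delta^+)_+}+\sqrt{(\Omega+\delta^-)_+}-\sqrt\Omega\ge0$, and
$$\Phi(e_*+\delta)-\Phi(e_*)\ge c\min\left\{\frac{\sqrt\sigma\,\|\delta\|}{h^2},\ \frac1{h\sqrt\sigma}\right\}.$$

The proof is in Appendix C. Now define the mass of one boundary outcome and the intended head mass:
$$L_*=\frac1{\sqrt\pi\,\sigma Z(e_*)},\qquad U=\frac{\psi(\Omega)}{Z(e_*)}+L_*\sum_{|y|<h}\ \sum_{X(y,-)<x<X(y,+)}\exp(e_*(y)-u^2).$$
Stirling's formula gives $L_*=\widetilde L\,(1+O(1/h))\asymp1/(\sigma h)$, where
$$\widetilde L=\frac{\sqrt{E_0}\exp(-E_0)}{\pi\sqrt{2\lambda}\,W}.$$
By (6) and (4), $U=\Phi(e_*)+O(1/\sigma)=1-\exp(-E_0)+o(1)$.

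**Proposition 1.** If an admissible quadruple has $J$ endpoints with $\operatorname{dist}(X,\mathbb Z)<h^{-3}$, then
$$1-M^\star=U+O((1+J)L_*).$$

*Proof. Step 1: a good parameter.* Take $\delta^+=-\sigma^{-7/4}$, $\delta^-=4h\sigma^{-7/4}$ and $e=e_*+\delta$. Let $p^\circ$ have $\Lambda=\Lambda(e)$ and $\mu=0$, and put $L^\circ=1/(\sqrt\pi\sigma Z(e))$.

Since $\delta(\pm(h-1))\ge\sigma^{-7/4}$, Lemma 3 and (3) show that $A$ and $B$ both have probability above $L^\circ$. Noncentral outcomes have probability at most $\exp(-ch^2)<L^\circ$, by Bernstein's inequality. Hence every outcome of $H(p^\circ)$ is central and satisfies $u^2<e(y)+\zeta$.

This excludes the rows $y\ge h$ and $y<-h$. By (6), row $-h$ contributes at most $\psi(\Omega)/Z(e_*)+O(L_*)$. In the remaining rows, the intervals have ends within $h^{-3}$ of $X(y,\pm)$. The probabilities there match the terms of $U$ up to a factor $1+O(h\sigma^{-7/4})$. Therefore
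$$\mathbb P_{p^\circ}(H(p^\circ))\le U+O((1+J)L_*)\le\Phi(e_*)+O(1/\sigma). \tag{8}$$

*Step 2: every competitor is close.* Suppose $\mathbb P_p(H(p))\le\mathbb P_{p^\circ}(H(p^\circ))$, so that both $p$-values exceed $\alpha_0$. A $p$-value is at most the number of outcomes times the observed probability [1, Lemma 2]. Hence $L:=\min(\mathbb P_p(A),\mathbb P_p(B))\ge n^{-3}$. The standard bounds
$$\mathbb P_p(A)\le\exp(-n\,\mathrm{KL}(A/n\,\|\,p))\le\exp\Big(-\sum_i\big(\sqrt{A_i}-\sqrt{np_i}\big)^2\Big)$$
now give $\Lambda=\lambda+O(h\sqrt{\log h})$ and $\mu=O(\sqrt{\log h})$.

Define the profile
$$e(y)=\log\frac{\mathrm{Poi}_\Lambda(\lambda-y)}{\sqrt\pi\,\sigma L}-\zeta,\qquad \delta=e-e_*.$$
Then $e\le C\log h$, and $e(y)<0$ for $y<-\lambda$. By Lemma 3, every central outcome satisfies
$$0\le\log(\mathbb P_p(r)/L)-e(y)+(u-\mu)^2\le2\zeta. \tag{9}$$
Thus $H(p)$ contains all outcomes with $(u-\mu)^2<e(y)$. Summing with (6) and comparing with (8) gives
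$$\Phi(e)-\Phi(e_*)\le Ch^6/\sigma. \tag{10}$$

Applying (9) to $A$ and $B$, with (3), yields (7) with $3\zeta$ in place of $h^{-9}\|\delta\|$. In particular, $b|\mu|\le\|\delta\|+3\zeta$. Substituting the definition of $\zeta$ gives
$$|\mu|\le C\sqrt h\,(\|\delta\|+h^5\sigma^{-2}),\qquad \zeta\le h^6(\sigma^{-2}+\|\delta\|/\sigma).$$
If $\|\delta\|\ge\sigma^{-7/4}$, then $3\zeta\le h^{-9}\|\delta\|$, so Lemma 4 applies and can be combined with (10). In either case we obtain
$$\|\delta\|\le Ch^8\sigma^{-3/2},\qquad |\mu|\le h^9\sigma^{-3/2},\qquad\zeta\le\sigma^{-3/2}.$$

*Step 3: a competitor gains little.* For $|y|<h$, the interval $(u-\mu)^2<e(y)$ has ends within $h^{10}\sigma^{-1/2}<h^{-3}$ of $X(y,\pm)$. We also have $L=\exp(-\zeta)/(\sqrt\pi\sigma Z(e))$. By (5) and (9), the probabilities in these intervals match the terms of $U$ up to a factor $1+O(h^9\sigma^{-3/2})=1+o(L_*)$.

By (6), rows $\pm h$ together contribute at least
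$$\frac{\psi(\delta^+)+\psi(\Omega+\delta^-)}{Z(e_*)}-O(L_*).$$
The numerator is at least $\psi(\Omega)-O(\sigma^{-5/4})$. For $\|\delta\|<\sigma^{-7/4}$ this holds because $\psi'=O(\sqrt\sigma)$ near $\Omega$. Otherwise it follows from $G\ge0$, since $\psi(x)-2\sqrt{x_+/\pi}$ is Lipschitz on $[-2,2]$.

Hence $\mathbb P_p(H(p))\ge U-O((1+J)L_*)$. Together with (8), this proves the claim. ∎

### E. The reduction

Put $\eta=4TY^2/h^2$.

> **Algorithm 1. Counting with an intersection solver**
>
> **Require:** A #PARTITION instance with $\ell_0$ weights, not all zero.
>
> 1. Append $\ell_0$ zero weights, which multiplies the count by $2^{\ell_0}$. Apply Lemma 1.
> 2. Set $\theta^0=-R/Q-\eta$. Choose integers $k_A,k_B$ within $1$ of the left sides of (2), evaluated at $(\theta^0,0,0,1)$.
> 3. Draw $j$ uniformly from $\{T,\dots,2T-1\}$. Independently, draw $S^0$ uniformly from the multiples of $h^{-10}$ in $[0,T/h]$. Set $x_A=k_A-j$ and $x_B=k_B-j$.
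> 4. Solve (2) for $(t^0,z)$, with $(\theta,S)=(\theta^0,S^0)$.
> 5. Solve (2) for $(S^1,t^1)$, with $\theta^1=\theta^0+2\eta$ and the same $z$.
> 6. For $i=0,1$, form the instance of $(\theta^i,S^i,t^i,z)$. Estimate its value $M^\star_i$ by bisection in $(\alpha_0,\alpha_1)$, using a dyadic $\tau\in[n^{-1/2-\varepsilon},2n^{-1/2-\varepsilon}]$.
> 7. **Return** the integer nearest to the estimate of $(M_0^\star-M_1^\star)/(2^{\ell_0}\widetilde L)$.

Let $X^0,X^1$ be the positions (1) for the two quadruples. Call the endpoints $(y,+)$ with $|y|\le I$ *planted*.

**Lemma 5.** Both quadruples are admissible. They differ by $O(\eta)$, and $X^1-X^0=O(\eta)$ at every endpoint. At every planted endpoint, both positions are at least $\eta/2$ from $\mathbb Z$. Moreover, $\lfloor X^1\rfloor-\lfloor X^0\rfloor$ equals $1$ at exactly $K$ planted endpoints and $0$ at the other planted endpoints.

*Proof.* Put $\gamma=h^{-1/2}$. At $(h-1,+)$ we have $(f_1,f_2,f_3)=(1,-1,0)+O(\gamma)$. At $(1-h,-)$ we have $(f_1,f_2)=(-1,-1)+O(\gamma)$ and $-f_3\asymp\sqrt h$.

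Consequently, prescribing values $d=(d_A,d_B)$ for $t'f_2+z'f_3$ at these two endpoints gives a unique solution, with
$$t'=-d_A+O(\gamma|d|),\qquad z'=O(\gamma|d|),\qquad z'=O(\gamma^2|d|)\ \text{ if }d_A=d_B. \tag{11}$$
Hence $t^0=j+O(1)$ and $z=1+o(1)$. The system in step 5 has a bounded inverse, and $f_1,f_2$ are bounded at all endpoints. This proves admissibility and both $O(\eta)$ bounds.

At a planted endpoint, $f_2=-v^2/2+O(|v|/h+v^4)$ and $f_3=O(v^2+|v|/h)$. Lemma 2(b) therefore gives, modulo $1$,
$$X^i\equiv\frac{y^2-R}{Q}+(2i-1)\eta-\frac{jy^2}{2h^2}+O\left(\frac{T|y|+I^{C_1}}{h^2}\right).$$
The terms after the first are $o(1/Q)$, so only roots of the congruence bring $X^i$ near an integer.

For a root with $|y|\le Y$, we have $jy^2/(2h^2)\le\eta/4$, and the error is $o(\eta)$. Thus $X^0$ is below the integer and $X^1$ is above it, each by at least $\eta/2$. For a root with $|y|\ge7Y$, we have $jy^2/(2h^2)\ge6\eta$, and this term dominates the error. Both positions are then below the integer by more than $\eta$. Lemma 1 completes the count. ∎

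**Lemma 6.** For any constant $C_2$, with probability $1-o(1)$, all but $O(1)$ unplanted endpoints satisfy $\operatorname{dist}(X^0,\mathbb Z)>C_2\eta$.

The choice of $j$ moves an endpoint in coarse steps, while $S^0$ moves it finely. Appendix D combines the two motions in a union bound.

### F. Correctness guarantee

**Theorem 1.** For all $0<\alpha_0<\alpha_1<1$ and $\varepsilon>0$, robust MVC intersection with $k=3$ is #P-hard under randomized polynomial-time Turing reductions. This remains true for inputs restricted to $\alpha\in(\alpha_0,\alpha_1)$ and $\tau\ge n^{-1/2-\varepsilon}$.

*Proof.* We may take the three constants rational. Choose $C_2$ so that $|X^1-X^0|\le(C_2-1)\eta$, and assume the event of Lemma 6. Since $\eta/2>h^{-3}$, Proposition 1 applies to both instances with $J=O(1)$. Thus
$$M_0^\star-M_1^\star=U^1-U^0+O(\widetilde L).$$

The quadruples share $z$, so they share $e_*$ and the term $\psi(\Omega)/Z(e_*)$. Their values of $\sigma$, $\xi$ and $hs$ differ by $O(\eta)$. A lattice point present in both sums therefore changes its weight by a factor $1+O(\eta/\sigma)$. The total effect of these changes is $O(\eta/\sigma)=o(\widetilde L)$, because $\eta h\to0$.

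By Lemmas 5 and 6, the second sum gains $K$ points at planted endpoints, and the sums otherwise differ in $O(1)$ points. Each of these points lies next to the boundary and has weight $\widetilde L(1+O(1/h))$. Since $K\le Q=o(h)$,
$$M_0^\star-M_1^\star=(K+O(1))\,\widetilde L .$$

Both values equal $\exp(-E_0)+o(1)$, so they lie in $(\alpha_0,\alpha_1)$. Also $\widetilde L\ge c\,n^{-1/2-1/(4D)}$, so the bisection error is $o(\widetilde L)$. Step 7 divides the remaining bounded error by $2^{\ell_0}$ and returns the exact count.

It remains to check the running time. The real numbers needed to form the instances come from $E(0)$ and $E(\pm(h-1))$ by boundedly many arithmetic operations and square roots. All magnitudes, and the reciprocals of all divisors, are at most $h^{O(1)}$. Each integer choice only needs to be within $1$ of its target, so precision $h^{-O(1)}$ suffices. The series in Appendix A supplies this precision in polynomial time. ∎

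### G. Computational complexity

**Corollary 1.** A solver for the restricted problem in Theorem 1 with running time polynomial in $\log n$ would imply $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. Under the randomized exponential time hypothesis, no solver runs in time $2^{o(\sqrt{\log n})}$, even when $\alpha$ and $\tau$ have $O(\log n)$ bits.

*Proof.* The first claim follows directly from Theorem 1. By sparsification [13], the hypothesis excludes randomized time $2^{o(m)}$ for 3-SAT with $m$ variables and clauses in total. Such a formula gives $\log n=O(\log Q)=O(m^2)$. ∎

## V. Extension to Single $p$-Values and to $k=2$

### A. One exact $p$-value

The difficulty remains when the parameter is supplied.

**Corollary 2.** For $k=3$, an outcome $A$ and a rational $p$, approximating $\rho_A(p)$ within $n^{-1/2-\varepsilon}$ is #P-hard under the same reductions. The conclusions of Corollary 1 also hold for this problem.

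*Proof.* Compute a rational $p\in\Delta_3$ within $n^{-4}$ of the point $p^\circ$ in Proposition 1. This changes each log-probability by at most $\sigma^{-2}$, so (8) still holds. On the event of Lemma 6, therefore,
$$\min\{\rho_A(p),\rho_B(p)\}=M^\star+O(L_*).$$
Four $p$-values can now replace step 6 of Algorithm 1. ∎

### B. Two categories

The number of categories in Theorem 1 cannot be lowered unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

**Proposition 2.** For $k=2$, robust intersection is solvable in time polynomial in the binary length of the input.

The optimum occurs where the two outcomes are equally likely. Monotonicity of this kind is familiar from the computation of Sterne's intervals [14]. Appendix E gives a direct proof for completeness.

## VI. Summary

Unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$, no improvement to the partition, the cell bounds or the summation can solve three-category MVC intersection in time polynomial in the input length. This holds at conventional significance levels and with a margin just below $n^{-1/2}$. With two categories, such a running time is attainable.

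The lower bound is a worst-case statement: its instances have very large $n$ and one rare category, and the reduction varies $\alpha$ inside the prescribed interval. We do not determine the complexity for balanced counts or for one fixed $\alpha$, nor whether time $n^{o(1)}$ is possible.

## Appendix

### A. Detailed Proof of Lemma 2

(a) Put $f(y)=\log\Gamma(\lambda-y+1)$. In terms of divided differences, $E(y)=(h^2-y^2)f[-h,y,h]$. On $[-h,h]$ we have $f''=(1+O(1/h))/\lambda$ and $f'''=(1+O(1/h))/\lambda^2$. Therefore
$$f[-h,y,h]=\frac{1+O(1/h)}{2\lambda},\qquad f[-h,y,h]-f[-h,y',h]=(y-y')\frac{1+O(1/h)}{6\lambda^2}.$$
The first formula gives $E(0)$. The other two claims follow by taking $y'=0$, and then $y=-y'=h-1$.

(b) Let $F_d$ be the rational polynomial of degree $d+1$ with $F_d(0)=0$ and $F_d(y+1)-F_d(y)=y^d$. For integers $|y|\le h$, summing the increments $-\log(\lambda-y)$ gives
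$$f(y)=f(0)-y\log\lambda+F(y),\qquad F(y)=\sum_{d\ge1}\frac{F_d(y)}{d\lambda^d}.$$
The logarithmic terms are affine in $y$, so they cancel from $E$:
$$E(y)=\frac{F(h)+F(-h)}2+y\,\frac{F(h)-F(-h)}{2h}-F(y).$$
Since $|F_d(y)|\le h^{d+1}$, truncating at $d=2D+2$ causes an error $O(h^{-2D-2})$.

Both $F_d(h)+F_d(-h)$ and $(F_d(h)-F_d(-h))/h$ are polynomials in $h^2$ of degree at most $(d+1)/2\le d$. The truncated expression is thus a polynomial $\Pi(\omega,y)\in\mathbb Q[\omega,y]$, where $\omega=h^{-2}$. Only $d=1,2,3$ contribute to first order in $\omega$. They give
$$\Pi(\omega,y)=E_0\Big(1+\omega\big(c_*-y^2+y/(3\kappa)\big)+\cdots\Big)$$
for a rational constant $c_*$. Hence
$$\sqrt{\frac{\Pi(\omega,y)}{\Pi(\omega,0)}}=\sum_{d\ge0}\beta_d(y)\omega^d,\qquad \beta_d\in\mathbb Q[y],\quad\beta_0=1,\quad\beta_1=-\frac{y^2}2+\frac y{6\kappa}.$$

For $|y|\le I$, this function is analytic and bounded on a complex disc $|\omega|\le cI^{-C}$. For a sufficiently large $C_1$, Cauchy's estimate bounds the remainders after orders $D$ and $1$ by $O(I^{C_1}\omega^{D+1})$ and $O(I^{C_1}\omega^2)$.

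Let $W_0$ clear the denominators of $\beta_0,\dots,\beta_D$. Up to an error $O(I^{C_1}h^{-2})$, the number $W_0h^{2D}g(y)$ is then an integer. Up to the same error, $-2h^2g(y)/Q$ equals the integer $-2h^2/Q$ plus $y^2/Q-y/(3\kappa Q)$. ∎

### B. Detailed Proof of Lemma 3

The third count is binomial. Its log-probability differs from $\log\mathrm{Poi}_\Lambda(\lambda-y)$ by $O(\lambda^2/n)=O(h^4\sigma^{-2})$.

Given that count, $r_1$ is binomial with $N+y$ trials and success probability $s'=p_1/(p_1+p_2)$. Let $V$ be its variance and $d$ its deviation from the mean. For $|d|\le V/2$, Stirling's formula gives the log-probability
$$-\frac12\log(2\pi V)-\frac{d^2}{2V}+(1-2s')\left(\frac{d^3}{6V^2}-\frac d{2V}\right)+O\left(\frac1V+\frac{d^4}{V^3}\right).$$

Write $u'=u-\mu$. The definitions give $s'-s=O((h+\sigma|\mu|)/\sigma^2)$ and
$$2V=\sigma^2+O(h^2+\sigma|\mu|),\qquad d=\sigma u'+(1-2s)\Big(\frac{u'^2}3-\frac12\Big)+O(h|\mu|+h^3\sigma^{-2}).$$
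After substitution, the quadratic term contributes $-u'^2-(1-2s)(2u'^3/3-u')/\sigma$. The next term cancels the part of order $1/\sigma$. What remains is
$$-\log(\sqrt\pi\,\sigma)-u'^2+O(h^4\sigma^{-2}+h^2|\mu|/\sigma).$$
For large $h$, the total error is at most $\zeta$. ∎

### C. Detailed Proof of Lemma 4

Write $\nu=\|\delta\|$ and assume $\nu>0$.

*The extreme rows.* Multiply the two inequalities (7) by $b$ and $a$, respectively, and add them. Express $\delta(\pm(h-1))$ as convex combinations of $\delta^+$ and $\delta^-$. This gives
$$\delta^-+\varrho\,\delta^+\ge-h^{-8}\nu,\qquad \varrho=\frac{(2h-1)b+a}{(2h-1)a+b}\in\Big[\frac12,\ 1-\frac ch\Big].$$

If $\delta^-<0$, it follows that $|\delta^-|\le(1-c/(2h))\nu$ and $\delta^+=\nu$. Then $G\ge\sqrt\nu-\sqrt{|\delta^-|}\ge c\sqrt\nu/h$, and also $G\ge\sqrt\nu-\sqrt\Omega$.

If $\delta^-\ge0$, it follows that $\max(\delta^+,\delta^-)\ge\nu/3$. Then $G\ge\sqrt{\Omega+\nu/3}-\sqrt\Omega$.

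In both cases,
$$G\ge\frac{c\nu}{h\sqrt\Omega}\quad(\nu\le4\Omega),\qquad G\ge c\sqrt\nu\quad(\nu\ge4\Omega). \tag{12}$$

*The middle row.* From (7) we get $a|\mu|=O(\nu)$. Averaging the two inequalities and using $a-b=O(a/h)$ gives $\delta_0\ge\mu^2-C\nu/h$.

If $\delta_0<\nu/4$, then $|\delta_1|\ge3\nu/4$, so one of $\delta(\pm(h-1))$ is at most $-\nu/3$. By (7), this forces $2a|\mu|\ge\nu/4$, and hence $\mu^2\ge ch\nu^2$. In all cases, therefore,
$$\delta_0\ge c\min(\nu,h\nu^2)-C\nu/h. \tag{13}$$

*Expansion of $\Phi$ for $\nu\le1$.* For $|y|\le h$, put $P_*(y)=\exp(e_*(y))/Z(e_*)\asymp1/h$. By (5), the perturbed weight of row $y$ is
$$P_*(y)\big(1+\delta_1v+O(\nu/h+\nu^2)\big).$$
For $|y|<h$ we have $e_*(y)\asymp1-|v|$ and
$$\varphi(e_*+\delta)=\varphi(e_*)+\delta\varphi'(e_*)+O\big(\min(\nu^2e_*^{-3/2},\ \nu e_*^{-1/2})\big).$$
When $\nu\le e_*/2$, this is Taylor's theorem. Otherwise it follows from $|\sqrt{(e_*+\delta)_+}-\sqrt{e_*}|\le\nu/\sqrt{e_*}$.

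The weighted remainders sum to at most
$$C\int_0^\infty\min(\nu^2x^{-3/2},\nu x^{-1/2})\,dx=O(\nu^{3/2}).$$
The coefficient of $\delta_0$ is $\sum_{|y|<h} P_*\varphi'(e_*)\asymp1$. The coefficient of $\delta_1$ is $\sum_{|y|<h} vP_*\,(\varphi+\varphi')(e_*)$. It is $O(1/h)$, as one sees by pairing $y$ with $-y$ and using $e_*(-y)=e_*(y)(1+O(1/h))$.

Since $\psi(x)-2\sqrt{x_+/\pi}$ is Lipschitz on $[-2,2]$, rows $\pm h$ change $\Phi$ by at least $cG/h-C\nu/h$. Rows with $|y|>h$ contribute nothing to $\Phi(e_*)$ and a nonnegative amount to $\Phi(e_*+\delta)$. With (13), we obtain
$$\Phi(e_*+\delta)-\Phi(e_*)\ge c\min(\nu,h\nu^2)+cG/h-C(\nu/h+\nu^{3/2}). \tag{14}$$

*Conclusion.* Fix a sufficiently small constant $c_0$. There are four ranges.

- If $\nu\le4\Omega$, the second term of (14) dominates the loss by (12), and leaves $c\nu\sqrt\sigma/h^2$.
- If $4\Omega\le\nu\le h^{-3/2}$, the same term dominates and leaves $c\sqrt\nu/h\ge c/(h\sqrt\sigma)$.
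- If $h^{-3/2}\le\nu\le c_0$, the first term dominates and leaves at least $ch^{-2}$.
- If $\nu\ge c_0$, then (13) gives $\max(e_*+\delta)\ge E_0+c$. By (4), $\Phi$ increases by at least a positive constant. ∎

### D. Detailed Proof of Lemma 6

At each endpoint, $X^0$ is affine in $(j,S^0)$. By (11), with $\gamma=h^{-1/2}$, its two slopes are
$$X_j=f_2+O(\gamma|f_2|+\gamma^2|f_3|),\qquad X_S=f_1+f_2+O(\gamma|f_2|+\gamma|f_3|).$$
Put $\chi=|v|$ at right endpoints and $\chi=1$ at left endpoints. Lemma 2(a) gives
$$f_1=v+O(|v|/h),\qquad f_2=\pm\sqrt{1-v^2}-1+O(|v|/h),\qquad f_3=O\big(\chi/\sqrt{1+v}\big).$$
Thus $X_j=\pm\sqrt{1-v^2}-1+O(\gamma)$. At right endpoints with $I<|y|\le h/2$, we also have $|X_j|\asymp v^2$. For the other slope,
$$X_S=\sqrt{1-v}\,\big(\pm\sqrt{1+v}-\sqrt{1-v}\big)+O\big(\gamma\chi/\sqrt{1+v}\big).$$

Discard the $O(1)$ endpoints with $h-|y|<C_3$, where $C_3$ is a large constant. All remaining unplanted endpoints have $|X_S|\asymp\chi\sqrt{1-v}$. We show that the expected number of them within $C_2\eta$ of $\mathbb Z$ is $o(1)$.

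As $S^0$ varies, $X^0$ moves by at most $C\chi T/h<1/4$. Call $j$ *risky* for an endpoint if its position at $S^0=0$ is within $C_2\eta+C\chi T/h$ of $\mathbb Z$. Only a risky $j$ can bring the endpoint within $C_2\eta$ of $\mathbb Z$. Given such a $j$, the probability of doing so is at most
$$\frac{C\eta h}{T|X_S|}+O(h^{-9})\le\frac{CY^2}{h\chi\sqrt{1-v}}. \tag{15}$$
These bounds sum to $O(Y^2\log h)$ over the endpoints. We distinguish three classes.

*Right endpoints with $I<|y|\le h/T$.* Here $T|X_j|<1/4$, so only one integer is relevant. Since $|y|>Y^2$, the number of risky $j$ is at most
$$1+C(TY^2+T|y|)/y^2\le1+CT/|y|.$$
The expected contribution of this class is at most
$$C\sum_{I<|y|\le h}\Big(\frac1T+\frac1{|y|}\Big)\frac{Y^2}{|y|}\le CY^2\Big(\frac{\log h}T+\frac1I\Big)=o(1).$$

*Other endpoints with at most one risky $j$.* Their contribution is $O(Y^2\log h/T)=o(1)$.

*Other endpoints with at least two risky values of $j$.* Subtracting two positions gives $\operatorname{dist}(dX_j,\mathbb Z)\le\gamma$ for some integer $1\le d\le T$. So $\sqrt{1-v^2}$ is within $O(\gamma)$ of one of $O(T^2)$ fractions. Each fraction confines $v^2$ to an interval of length $O(\gamma)$, which allows $O(h^{3/4})$ rows.

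Over any $m$ rows, $\sum(1-v)^{-1/2}\le2\sqrt{hm}$. Since $\chi\ge1/T$ in this class, (15) bounds its contribution by
$$\frac{CY^2T}{h}\sqrt{h\cdot T^2h^{3/4}}=CY^2T^2h^{-1/8}=o(1).$$

Markov's inequality finishes the proof. ∎

### E. Detailed Proof of Proposition 2

Identify outcomes with their first counts, and assume $A\le B$. If $A=B$, then $M^\star=1$. Otherwise, for each integer $j\in(A,n]$, let $p_j$ be the parameter that makes $A$ and $j$ equally likely. Put $m_j=\mathbb P_{p_j}(A<r<j)$. Strict log-concavity shows that $p_j$ increases with $j$.

*The sequence $m_j$ is nondecreasing.* For $j<n$, put $d=j-A$ and $w_i=\mathbb P_{p_j}(A+i)/\mathbb P_{p_j}(A)$. Passing to $p_{j+1}$ multiplies $w_i$ by $t^i$, where $t>1$ and $q:=w_{d+1}=t^{-d-1}$. Let $\beta=(1-q)/(1-qt)\ge1$. Geometric summation gives, for $1\le i_0\le d\le i_1$,
$$\sum_{i=i_0}^{d}(qt)^i\ge\beta\sum_{i=i_0}^{d-1}q^i,\qquad \sum_{i=d+1}^{i_1}(qt)^i\le\beta\sum_{i=d}^{i_1}q^i.$$
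By log-concavity, $w_iq^{-i}$ is nondecreasing for $i\le d$ and nonincreasing for $i\ge d$. Nonnegative combinations of these inequalities therefore give
$$\sum_{i=1}^{d}w_it^i\ge\beta\sum_{i=1}^{d-1}w_i,\qquad \sum_{i>d}w_it^i\le\beta\sum_{i\ge d}w_i.$$
The terms with $i\le0$ do not increase. Hence the odds $m_j/(1-m_j)$ do not decrease.

*The optimum.* For $j\ge B$ and $p_j<p\le p_{j+1}$, the head is $\{A<r\le j\}$. Its probability first increases and then decreases in $p$, so it is at least $\min(m_j,m_{j+1})\ge m_B$. For $p>p_n$, the head probability is increasing and is at least $m_n$. The case $p<p_B$ is symmetric. Thus $M^\star=1-m_B$.

*Evaluation.* Stirling's series gives $p_B$ within $\tau/(10n)$ in polynomial time, and binomial tails are $n$-Lipschitz in $p$. It remains to evaluate tails of the form
$$\mathbb P_p(r>i)=\frac{\int_0^p x^i(1-x)^{j}\,dx}{\int_0^1x^i(1-x)^{j}\,dx},\qquad i+j=n-1.$$
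By symmetry, assume $i\le j$, and put $\nu=\lceil\log(n/\tau)\rceil$. If $i=O(\nu)$, sum the $i+1$ complementary terms directly.

Otherwise substitute $x=i(1+w)/(n-1)$. The integrand becomes proportional to the log-concave function $F(w)=(1+w)^i(1-iw/j)^j$. For complex $|w|\le1/2$ we have $|\log F|\le2i|w|^2$. For real $|w|\le1/2$ we have $\log F\le-iw^2/3$.

Take $w_0=\sqrt{C\nu/i}\le1/4$, with $C$ large. The part of the integral outside $[-w_0,w_0]$ is below a fraction $\tau/100$ of the total. On the disc $|w|\le2w_0$ we have $|F|\le\exp(8C\nu)$. By Cauchy's estimate, a Taylor polynomial of degree $O(\nu)$ gives the same accuracy on $[-w_0,w_0]$. Its coefficients are rationals of polynomial length, so it can be integrated in polynomial time. This determines $M^\star$ within $\tau/2$. ∎
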